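# Sampled Fictitious Play for Discounted Dynamic Programs: Memory and the Threshold One Half

Claude

*Autonomous unpublished manuscript*

**Abstract**

Epelman, Ghate and Smith solved finite-horizon dynamic programs by making the states the players of an identical-interest game and running Sampled Fictitious Play (SFP). We ask whether these players still coordinate when states can recur, and how the answer depends on their memory. For discounted problems, exact evaluation of the sampled policies, and any fixed sample size, there is a sharp threshold at discount factor 1/2. Below it, the game is dominance solvable and every memory length works. Above it, there are three regimes. With memory one, SFP is strongly polynomial for each fixed discount factor. With any finite memory of two or more, it converges, but constant accuracy takes exponentially many iterations in the number of states in the worst case. With unbounded memory, it can stay away from all optimal policies, and from all Nash equilibria, with probability arbitrarily close to one.

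## 1 Introduction

This paper studies the game played by the states of a dynamic program. Each state chooses one of its feasible actions, and all states share the expected total cost of the resulting policy. Epelman, Ghate and Smith [6] used this game to solve finite-horizon problems by Sampled Fictitious Play (SFP).

In Fictitious Play [4], each player best responds to the empirical frequencies of the others' past actions. When interests are identical, these frequencies approach the set of Nash equilibria [11]. Lambert, Epelman and Smith [10] showed that this remains true when the players respond to independent samples of past actions, provided that the sample size grows. The variant in [6] uses samples of size one and keeps only the last $L$ best responses. Its convergence theorem holds for every finite $L$, and its experiments show little sensitivity to $L$.

The proof in [6] is a backward induction: the last states settle first, and the others follow. With an infinite horizon there are no last states. The game still looks benign, because each of its pure equilibria is an optimal policy. Can the states find one by responding to samples of each other's past play, and does it matter how much they remember?

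We answer this question for synchronous SFP with a fixed sample size. To separate coordination from estimation, we let the players evaluate the sampled policies exactly. The worst-case behavior, for a state set $S$ and a fixed discount factor $\gamma$, is as follows.

| Memory | $\gamma<1/2$ | $\gamma>1/2$ |
|---|---|---|
| $L=1$ | strongly polynomial | strongly polynomial |
| $2\le L<\infty$, fixed | strongly polynomial | converges, but constant accuracy takes $e^{\Theta(\lvert S\rvert)}$ iterations |
| $L=\infty$ | converges to optimality | can fail forever |

The two negative entries are the main results. With $L=1$ the method is a form of policy iteration, so remembering one more best response turns a strongly polynomial algorithm into an exponential one. The last entry shows that no problem-independent constant can replace the growing sample size of [10], even for dynamic programs. Both negative results hold from the usual start with empty histories.

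Section 2 defines the game and Section 3 the algorithm. Section 4 states the results and proves the positive ones. Section 5 gives the two counterexamples. Section 6 compares the results with earlier work and records their limits.

## 2 Problem Formulation

A dynamic program consists of a finite state set $S$, finite action sets $X(s)$, costs $c(s,x)$, transition probabilities $p(s'\mid s,x)$, and a discount factor $\gamma\in(0,1)$. Let $D=\sum_s|X(s)|$. The initial state has distribution $\mu$, with $\mu(s)>0$ for all $s$. This excludes equilibria that are bad only because some states are never reached.

A policy $\pi$ assigns an action to each state. Let $V_\pi(s)$ be its expected discounted cost from $s$, and let
$$J(\pi)=\sum_s\mu(s)V_\pi(s).$$
The optimal values are $V^*$ and $J^*$. In the *state game*, player $s$ chooses $\pi(s)$ and every player minimizes $J(\pi)$.

Let $\pi[s,x]$ be $\pi$ with the action at $s$ replaced by $x$. Define the *price* of $x$ and the *reach* of $s$ by
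$$W_\pi(s,x)=V_{\pi[s,x]}(s),\qquad h_\pi(s)=E_\pi[\gamma^{T_s}]\in[\mu(s),1],$$
where $T_s$ is the time of the first visit to $s$. Neither $h_\pi(s)$ nor the cost incurred before $T_s$ depends on $\pi(s)$. Hence
$$J(\pi[s,x])=h_\pi(s)W_\pi(s,x)+\text{a term independent of }x. \tag{1}$$

The *gain* of $x$ is $g_\pi(s,x)=V_\pi(s)-c(s,x)-\gamma\sum_{s'}p(s'\mid s,x)V_\pi(s')$. Writing $P_{\pi'}$ for the transition matrix of $\pi'$, we have the standard identity
$$V_\pi-V_{\pi'}=\sum_{j\ge0}\gamma^jP_{\pi'}^j\,g_\pi(\cdot,\pi'(\cdot)). \tag{2}$$
Taking $\pi'=\pi[s,x]$ gives
$$V_\pi(s)-W_\pi(s,x)=\vartheta\,g_\pi(s,x)\quad\text{for some }\vartheta\in[1,1/(1-\gamma)]. \tag{3}$$
By (1) and (3), a pure Nash equilibrium has no action of positive gain, and is therefore optimal.

## 3 Algorithm Description

The parameters are a memory length $L\in\{1,2,\ldots,\infty\}$ and a sample size $m\ge1$. Histories start empty. Iteration $k$ has three steps.

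**Synchronous Sampled Fictitious Play on the State Game**

1. *Action sampling.* Each player draws $m$ entries uniformly from its history, or from $X(s)$ when $k=1$. All draws are independent. They form $m$ policies $\pi^1,\ldots,\pi^m$, called the *samples*.
2. *Best response.* Player $s$ finds the action $b_k(s)$ that minimizes $\sum_iJ(\pi^i[s,x])$. Ties go to the lowest index.
3. *History update.* Player $s$ appends $b_k(s)$ to its history and keeps the last $L$ entries.

By (1), the best response minimizes
$$\sum_{i=1}^m h_{\pi^i}(s)\,W_{\pi^i}(s,x). \tag{4}$$
In particular, an action is not a best response if some other action has a lower price in every sample.

For $L=\infty$ this is the algorithm of [10] with a constant sample size. For $m=1$ and finite $L$ it is the synchronous scheme of [6, Section 3.1], except that exact values for the current sample replace the running averages of simulated returns used there.

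## 4 Convergence Results

The *gap* of an action is
$$\Delta(s,x)=c(s,x)+\gamma\sum_{s'}p(s'\mid s,x)V^*(s')-V^*(s)\ge0.$$
An action is optimal if its gap is zero. In the three theorems, costs lie in $[0,1]$ and $m$ is any fixed positive integer.

**Theorem 4.1.**

*(a) Let $\gamma<1/2$. Iterated elimination of strictly dominated actions removes every suboptimal action. If $L<\infty$, all samples after iteration $LD$ are optimal. If $L=\infty$, the empirical frequency of every suboptimal action tends to zero almost surely.*

*(b) Let $L=1$ and $K_\gamma=1+\lfloor(1-\gamma)^{-2}\ln\frac1{1-\gamma}\rfloor$. Then $b_k$ is optimal for all $k>DK_\gamma$.*

*(c) Let $L<\infty$. Almost surely, all history entries are eventually optimal. For fixed $\gamma,L,m$ and $\epsilon>0$, the expected number of iterations until some sample has $J\le J^*+\epsilon$ is $e^{O(|S|)}$.*

**Theorem 4.2.** *Let $\gamma>1/2$, $2\le L<\infty$ and $\zeta>0$. There are constants $a,\epsilon>0$ and dynamic programs with arbitrarily many states, a bounded number of actions per state, and uniform $\mu$, with the following property. With probability at least $1-\zeta$, every sample in the first $e^{a|S|}$ iterations has $J\ge J^*+\epsilon$.*

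**Theorem 4.3.** *Let $\gamma>1/2$, $L=\infty$ and $\zeta>0$. There are a dynamic program and an $\epsilon>0$ with the following property. With probability at least $1-\zeta$, every limit point of the empirical frequencies has expected cost at least $J^*+\epsilon$ and is not a Nash equilibrium.*

*Proof of Theorem 4.1.* (a) The function $V_\pi-V^*$ is the discounted cost of $\pi$ when the gaps are used as costs. Let $\Delta_1>\Delta_2>\cdots$ be the distinct positive gaps. Suppose that the other players use only gaps at most $\Delta_j$. An action with gap at least $\Delta_j$ has price at least $V^*(s)+\Delta_j$. An optimal action has price at most $V^*(s)+\gamma\Delta_j/(1-\gamma)$, which is smaller. This proves the first assertion.

For finite $L$, induction shows that no best response after iteration $(j-1)L$ has gap $\Delta_j$ or more. For $L=\infty$, suppose that the frequencies of gaps above $\Delta_j$ tend to zero. Then so does the conditional probability of a best response with gap $\Delta_j$. The strong law for bounded martingale differences completes the induction.

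(b) We adapt the action-elimination argument for policy iteration [8, 21]. Let $b$ be the best response to $\pi$. By (3),
$$g_\pi(s,b(s))\ge(1-\gamma)\max_xg_\pi(s,x)\ge0.$$
Using an optimal action at $s$ shows that $\max_xg_\pi(s,x)\ge V_\pi(s)-V^*(s)-\gamma\|V_\pi-V^*\|_\infty$. Therefore (2) gives
$$\|V_b-V^*\|_\infty\le\bigl(1-(1-\gamma)^2\bigr)\|V_\pi-V^*\|_\infty. \tag{5}$$
A suboptimal $\pi$ contains an action of gap at least $(1-\gamma)\|V_\pi-V^*\|_\infty$. Any policy containing that action has error at least that gap. By (5), the action disappears for good within $K_\gamma$ iterations. This can happen at most $D$ times.

(c) From any nonempty histories, all draws in the next $K$ iterations take the newest entry with probability at least $L^{-m|S|K}$. The algorithm then runs as if $L=1$. For $K=DK_\gamma+L$, this fills the histories with optimal actions, after which all best responses are optimal. For accuracy $\epsilon$, (5) shows that a $K$ depending only on $\gamma$ and $\epsilon$ suffices. □

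## 5 Counterexamples

Both examples use the same mechanism. A state will pay almost $\gamma$ to avoid a unit cost one step ahead, if its alternative route looks free in the sample. If the states along that route later draw such payments from their own histories, the route costs almost $\gamma/(1-\gamma)$. For $\gamma>1/2$ this exceeds the unit cost that started the process. The work lies in making this amplification sustain itself under independent uniform draws.

### 5.1 Preliminaries: loading the histories

We describe an action by its cost and its *weights* $\gamma p(s'\mid s,x)$. Any nonnegative weights with total at most $\gamma$ are allowed, and the remaining probability goes to a cost-free absorbing state. Costs may exceed one, since rescaling them at the end does not affect the algorithm.

Fix $\rho$ with $1/2<\rho<\min\{\gamma,0.55\}$. In a *core program*, costs are nonnegative, each action has total weight at most $\rho$, and each state has a cost-free action called *pass*. Thus $V^*=0$. The next lemma lets us choose the histories of a core program while starting from empty ones.

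**Lemma 5.1.** *Let $\sigma_2,\ldots,\sigma_r$ be policies of a core program whose costs are at most $\bar c\ge1$. One can add $r$ states, called timers, and add at each core state $s$ an action "stop" and copies of $\sigma_2(s),\ldots,\sigma_r(s)$, so that the following hold.*

*(a) Costs are bounded in terms of $\bar c,r,\rho,\gamma$, and $V^*=0$. Timers do not lead to core states. When all timers pass, copies are equivalent to their originals. After iteration 1, every timer's best response is pass, and stop is never a best response.*

*(b) If $L=r-1$, then with probability at least $p_0(L,m)>0$ we have $b_k=\sigma_k$ on the core for $2\le k\le L+1$, and $V\ge1$ on the core in all samples up to iteration $L+1$.*

*(c) If $L=\infty$, then for every $j$, with positive probability the sequence $b_2,b_3,\ldots$ begins on the core with $j$ repetitions of $\sigma_2,\ldots,\sigma_r$.*

*In (b) and (c), copies are identified with their originals.*

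*Proof.* Put $B=\bar c/(1-\rho)$ and $\xi=(\gamma-\rho)/(3r)$. Choose $\Lambda_r,\ldots,\Lambda_1$ in turn so that
$$(1-\rho)\xi\Lambda_j>B+\xi\sum_{i>j}\Lambda_i. \tag{6}$$
Timer $z_j$ can *pay*, with cost $\Lambda_j$ and no weights. It can also pass, with weight $\rho$ on $z_1$ if $j\ge2$ and no weights if $j=1$. Stop has cost $B$ and no weight on the core. Added actions are indexed last.

Every action at a core state, except stop, receives weight $2r\xi$ on $z_1$. For $j\ge2$, every such action except the $j$th copy receives weight $\xi(1-w)$ on $z_j$, where $w$ is its total weight on the core. Total weights remain at most $\gamma$.

Split a value into the parts paid at core states and at each timer. The core part is at most $B$. If $z_j$ pays, where $j\ge2$, its part is at most $\xi\Lambda_j$ at every core state, because this constant solves $v=\xi(1-w)\Lambda_j+wv$. Equality holds at a state that stops. It holds at every core state if no $j$th copy is used.

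Timer $z_1$ always responds with pass. From iteration 2 on, it therefore passes in every sample, and all timers respond with pass. Stop is then worse than pass, whose core part is at most $\rho B$. This proves (a).

With probability $2^{-m}$, timer $z_1$ pays in all samples of iteration 1. By (6), the other timers then respond with pay. The core states respond with stop, whose price is at most $B+(r-1)\xi\Lambda_1<2r\xi\Lambda_1$.

Now suppose that, in all samples of a later iteration, $z_1,\ldots,z_{j-1}$ pass, $z_j$ pays, and no $j$th copy is used. The part paid at $z_j$ is at most $\rho\xi\Lambda_j$ in the price of the $j$th copy, and equals $\xi\Lambda_j$ in the price of every other action. By (6), all core states respond with their $j$th copy. In these samples, and in those of iteration 1, we have $V\ge B$ on the core.

For (b), require this pattern of timers with $j=k$ at each iteration $k=2,\ldots,L+1$. No $k$th copy is yet in any history, so only the timers' draws are constrained. For (c), also require all core states to draw stop. At iteration 2 the pattern with $j=2$ is automatic. From iteration 3 on, each of $z_2,\ldots,z_r$ has both actions in its history, so every $j$ is possible. □

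It suffices to prove Theorems 4.2 and 4.3 with some positive probability, which in Theorem 4.2 must not depend on $|S|$. Indeed, by (4), the components of a disjoint union of equally weighted programs evolve independently. A fixed number of components then raises the probability to $1-\zeta$, and changes only $a$ and $\epsilon$.

### 5.2 Finite memory

We now prove Theorem 4.2. A pulse of cost travels around a ring. Earlier pulses occasionally cause a "trap" state to record a very expensive action, and a "flag" state makes such traps look attractive. A fixed fraction of the selected traps then draw the expensive action, which produces the next pulse.

**The program.** Choose $\eta\in(0,0.01]$ and $d\ge2$ with
$$\lambda=\frac{(1-3\eta)\rho}{1-\rho}>1,\qquad \rho^d\le\eta.$$
Put $C=0.82\rho\lambda^n$ and $\omega=4L^2(1-\eta/2)/C$, with $n$ so large that $\omega\le\eta/8$. Let $P=(n+4)L$. All congruences are modulo $P$.

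For each phase $\phi\in\mathbb Z_P$ there are $N$ states called *hubs*. Define the *signal*
$$Y_\phi(\pi)=\frac{\omega}{N}\sum_{\text{hubs }s\text{ of phase }\phi}V_\pi(s).$$
Weight $w$ on $Y_\phi$ means weight $w\omega/N$ on each of these hubs.

An *amplifier of level 0 due at $\tau$* is the signal $Y_\tau$, which is also its *output*. An *amplifier of level $t\ge1$ due at $\tau$* has states $u_1,\ldots,u_d$, also said to be due at $\tau$. Its output is $V(u_1)$, and weight on it means weight on $u_1$. State $u_i$ has *trigger time*
$$\tau_i=\tau-L\quad(i\text{ odd}),\qquad \tau_i=\tau-1\quad(i\text{ even}),$$
and owns an amplifier of level $t-1$ due at $\tau_i$. Only the signals are shared.

Each hub of phase $\phi$ owns $K$ *modules*, where $K$ is a constant fixed below. A module consists of an amplifier of level $n$ due at $\phi-L$, a *trap*, and a *flag*. The actions are as follows.

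| State | Action | Cost | Weights |
|---|---|---|---|
| $u_i$ at level $t$ | pass | $0$ | $\rho$ on the amplifier it owns |
| | pay | $(1-\rho)\lambda^t$ | $\rho$ on $u_{i+1}$ (none if $i=d$) |
| trap | pass | $0$ | $\rho$ on the module's amplifier |
| | pay | $C$ | none |
| flag | pass | $0$ | $0.1\lambda^{-n}$ on the module's amplifier, $0.4$ on $Y_{\phi-1}$ |
| | pay | $0.09$ | none |
| hub | pass | $0$ | $0.1$ on $Y_{\phi-1}$ |
| | $j=1,\ldots,K$ | $0.02$ | $1/4$ on trap $j$, $1/4$ on flag $j$ |

This is a core program with $\Theta(N)$ states. Its values are bounded by a constant $B$ independent of $N$. Take $N\ge\max\{100,4B/\eta\}$.

Each passage through a signal multiplies the weight by $\omega$ and spreads it over $N$ hubs. The discounted weight with which a signal reaches a given hub, or any state that the hub owns, is therefore at most $\omega/((1-\omega)N)\le1/N$. This has two consequences.

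**(F1)** Changing the action at one state changes each signal by at most $B/N\le\eta/4$.

**(F2)** The reaches of the flag and the trap of one module are within a factor $1-1/N$ of each other. Indeed, these two states have the same initial mass and the same incoming weights, so they have the same expected discounted number of visits. For each state this number is $h/(1-r)$, where $r\le1/N$ is its discounted return weight.

**The invariant.** A sample $\pi$ at iteration $k$ is *regular* if, under $\pi$ and under every $\pi[s,x]$,
$$1-\eta\le Y_k\le1,\qquad Y_\phi\le\eta\quad(\phi\not\equiv k).$$
The response $b_k$ is *orderly* if the following hold for each hub, of phase $\phi$, and for the states it owns.

1. An amplifier state pays only if $k$ is congruent to its trigger time.
2. A trap pays only if $k\equiv\phi-L$.
3. A flag pays only if $k\equiv\phi-1$ or its trap also pays.
4. The hub chooses $j$ only if $k\equiv\phi-1$ and trap $j$ pays in $b_{k+1-L}$.

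**Lemma 5.2.** *If $b_{k-L},\ldots,b_{k-1}$ are orderly and the samples at iteration $k$ are regular, then $b_k$ is orderly.*

*Proof.* All signals are at most one. By induction, amplifier states of level $t$ have value at most $\lambda^t$.

Consider an amplifier of level $t\ge1$ due at $\tau\not\equiv k$. Modulo $P$, state $u_1$ can draw pay only at times $\tau-L+1,\ldots,\tau$, and $u_2$ only at times $\tau,\ldots,\tau+L-1$. So one of them passes, and the output is at most
$$(1-\rho+\rho^2)\lambda^t\le0.8\lambda^t.$$
The bound $0.8\lambda^t$ also holds for $t=0$, and it survives a deviation by any one state outside the amplifier.

Away from its trigger time, a state of level $t$ thus has pass price at most $0.8\rho\lambda^{t-1}$. This is below its cost of paying, $(1-3\eta)\rho\lambda^{t-1}$, which proves property 1. Property 2 follows in the same way, since $0.8\rho\lambda^n<C$.

Suppose that a flag responds with pay at $k\not\equiv\phi-1$. Average over the samples, with weights proportional to the flag's reach. With the flag passing, the mean output of the module's amplifier is at least $10(0.09-0.4\eta)\lambda^n\ge0.86\lambda^n$. Evaluating instead with the trap passing changes each signal, and hence the output, by at most $\eta$. By (F2), the mean weighted by the trap's reach is at least $0.85(1-1/N)^2\lambda^n>0.82\lambda^n$. So the trap pays, which proves property 3.

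If $k\not\equiv\phi-1$, the hub's pass price is at most $0.1\eta<0.02$, and it passes. If $k\equiv\phi-1$, its pass price is at most $0.1$. In a sample where flag $j$ passes, action $j$ has price at least $0.02+0.1(1-\eta)>0.1$. So the hub chooses $j$ only if flag $j$ has pay in its history. By properties 2 and 3, this entry comes from $b_{k+1-L}$, in which trap $j$ also pays. □

We represent each draw by a uniform lag in $\{1,\ldots,L\}$. All lags are independent.

Fix an iteration $q$ and a hub of phase $q$. Read the due times and trigger times in its modules as iterations in the window $[q-(n+1)L,\,q-1]$. Call a module *faithful for $q$* if, in all samples in this window:

- each amplifier state draws the entry from its trigger time at its due time, and at no other time;
- at iteration $q-1$, the flag draws its entry from $b_{q-L}$ and the trap does not.

Faithfulness depends only on the lags. It is independent across modules and, since $L\ge2$, has probability $p_1>0$ independent of $K$ and $N$. Fix $K$ with $(1-p_1)^K\le\eta/64$.

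**Lemma 5.3.** *Suppose that, throughout the window, all history entries are orderly and all samples are regular. Then a hub with a module faithful for $q$ does not pass in $b_{q-1}$.*

*Proof.* Within the window, an amplifier state in a faithful module passes except possibly at its due time. We show by induction on $t$ that each amplifier of level $t$ in the module has output at least $(1-\eta)\lambda^t$ when due, even if one state outside it deviates. For $t=0$ this is regularity.

Consider a state $u_i$ of level $t$ at iteration $\tau_i$. By induction, its pass price is at least $\rho(1-\eta)\lambda^{t-1}$. If $i<d$, then $u_{i+1}$ passes. Following pass actions from $u_{i+1}$ leads through amplifiers due at $\tau_{i+1},\tau_{i+1}-L,\ldots$, the last of which is a signal. None of these times is congruent to $\tau_i$, since $L\ge2$. Hence all states on this route pass, and $V(u_{i+1})\le\eta$.

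The pay price of $u_i$ is therefore at most $\rho(1-3\eta)\lambda^{t-1}+\rho\eta$, and $u_i$ responds with pay. At the due time all $d$ states draw this entry. The output is then $(1-\rho^d)\lambda^t$, which completes the induction.

At iteration $q-L$ the flag's pass price is at least $0.099$, so it responds with pay. At iteration $q-1$ the flag draws this entry and the trap passes. The trap's route runs through amplifiers due at $q-L,q-2L,\ldots$, so its value is at most $\eta$. The hub's price for this module is at most $0.02+(0.09+\eta)/4\le0.045$, whereas its pass price is at least $0.099$. □

Call a hub *sprung* in a sample if it plays some action $j$ and trap $j$ pays.

**Lemma 5.4.** *Suppose that the history entries at iteration $q$ are orderly. A sample is regular if the fraction of sprung hubs among those of phase $q$ lies between $(1-\eta/8)L^{-2}$ and $(1+\eta/8)L^{-2}$.*

*Proof.* Modulo $P$, a hub of phase $\phi$ can draw an action $j$ only at times $\phi,\ldots,\phi+L-1$. At those times all its amplifier states pass. Its traps can draw pay only at times $\phi-L+1,\ldots,\phi$. So only hubs of phase $q$ can be sprung.

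Let $y=\max\{1,\max_\phi Y_\phi\}$. By the table, an unsprung hub has value at most $y$, and a sprung hub has value in $[C/4,\,C/4+y]$. The choice of $\omega$ gives
$$1-\tfrac58\eta\le Y_q\le1-\tfrac38\eta+\tfrac18\eta y,\qquad Y_\phi\le\tfrac18\eta y\quad(\phi\not\equiv q).$$
These inequalities force $y=1$. Regularity now follows from (F1). □

*Proof of Theorem 4.2.* We first construct the starting histories. Beginning with all-pass histories, run auxiliary iterations $k=-P,\ldots,0$. In these iterations, replace $Y_\phi$ by the terminal cost $\mathbf 1\{\phi\equiv k\}$ and replace all reaches in (4) by one. Choose the lags to meet all faithfulness requirements for $q=1,\ldots,P$ that fall in these iterations.

The proofs of Lemmas 5.2 and 5.3 use the signals and reaches only through regularity and (F2). They therefore also cover the auxiliary iterations. Load $b_{1-L},\ldots,b_0$ by Lemma 5.1(b), condition on success, and renumber the next iteration as 1. All timers pass from then on.

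We use Hoeffding's inequality: a sum of at most $N$ independent $[0,1]$-valued variables deviates from its mean by more than $tN$ with probability at most $2e^{-2t^2N}$. For each $q\ge1$ it shows that, except with probability $e^{-\Omega(N)}$, at least $(1-\eta/32)N$ hubs of phase $q$ have a module faithful for $q$.

Suppose that this occurs and that all samples before iteration $q$ are regular. By Lemma 5.2, all earlier responses are orderly. By Lemma 5.3, at least $(1-\eta/32)N$ hubs of phase $q$ choose a module in $b_{q-1}$.

At iteration $q$, each of these hubs has exactly one non-pass entry, and its chosen trap has exactly one pay entry. The other hubs of phase $q$ can only pass. In each sample, the hubs that chose a module are thus sprung independently with probability $L^{-2}$. Hoeffding's inequality with $t=\eta/(16L^2)$ and Lemma 5.4 show that all $m$ samples are regular, except with probability $e^{-\Omega(N)}$.

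By a union bound, for some $a'>0$ and all large $N$, regularity lasts for $e^{a'N}$ iterations with probability at least $1/2$. In a regular sample, the $N$ hubs of the current phase have mean value at least $(1-\eta)/\omega\ge1$. Hence $J\ge N/|S|$, which is bounded away from zero. The same bound holds during loading, by Lemma 5.1(b). Since $J^*=0$ and the costs are bounded independently of $N$, the theorem follows. □

### 5.3 Unbounded memory

We now prove Theorem 4.3. The program resembles a ring road on which going straight is free and changing lanes costs money. Some lane nearly always looks clear in the samples, so nearly all states respond by changing into it. A few "master" states provide negative feedback that keeps clear lanes available. We find a region of frequencies that the algorithm, with positive probability, never leaves.

**Constants.** For $y\in[0,1]^M$ let $\Phi_i(y)=\prod_{j\ne i}(1-y_j^m)$. This map has a symmetric fixed point $\bar y\mathbf 1$ with $0<\bar y<1$, and $\bar y\to0$ as $M\to\infty$. Its Jacobian there is
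$$\frac{m\bar y^m}{1-\bar y^m}\,(I-\mathbf 1\mathbf 1^{\top}).$$
Fix $M\ge2$ so that the scalar factor is less than one. This symmetric matrix then has all eigenvalues below one. Hence there are $\nu\in(0,1/2)$ and a closed ball $\mathcal B\subset(\nu,1-\nu)^M$ centered at $\bar y\mathbf 1$ such that
$$\langle y-\bar y\mathbf 1,\ \Phi(y)-y\rangle<0\quad\text{on the boundary of }\mathcal B. \tag{7}$$

Put $\theta=\rho-1/2$, $\kappa=\rho+1/2>1$ and $c_t=\kappa^{t-1}/2$. For a large integer $n$, define
$$\alpha_0=\nu^m/2,\qquad \delta=(4m)^{-2n},\qquad \delta_t=(4m)^t\delta,\qquad R=\lceil\alpha_0^{-1}\ln(1/\delta)\rceil.$$
Define recursively $\beta_t=\alpha_0^R\alpha_1\cdots\alpha_t$ and $\alpha_{t+1}=\beta_t^m/2$ for $t\ge0$. Then
$$\delta_n^2=\delta,\qquad (1-\alpha_0)^R\le\delta,\qquad \alpha_t<\delta<\delta_t\quad(t\ge1).$$

Let $\varepsilon_n=(1+m+mM)\delta$. Since $R=O(n)$ while $c_n$ grows exponentially, we can fix $n$ so that
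$$c_n\ge12R,\qquad c_n>200mM\theta/\nu,\qquad \varepsilon_n<\alpha_0, \tag{8}$$
and so that (7) survives any change of at most $\varepsilon_n$ in each coordinate of $\Phi$. Finally, choose $G$ so that $G$ independent trials with success probability $\beta_n^{3m}$ give at least two successes with probability at least $1-\delta$.

**The program.** There are $M$ *masters* and $3G$ *lanes*, grouped into $G$ triples. Lane $i$ contains $R$ *leaves* and states $(1,i),\ldots,(n,i)$, of which the last is its *top*. Weight on $(0,i)$ is split equally among the leaves of lane $i$, and the value of $(0,i)$ is their mean value. Weight on a triple is split equally among its three tops.

| State | Action | Cost | Weights |
|---|---|---|---|
| $(t,i)$ | pass | $0$ | $\rho$ on $(t-1,i)$ |
| | pay$(j)$, for any lane $j$ | $c_t$ | $\rho$ on $(t-1,j)$ |
| master or leaf | pass | $0$ | $\theta/(3c_n)$ on triple 1 |
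| | pay$(j,g)$ | $\theta/20$ | $1/4$ on master $j$, $1/4$ on triple $g$ |

In the last row, $g$ is any triple. A master may use any other master $j$, and a leaf must use $j=1$. Each master has initial mass $1/(2M)$, and the remaining mass is spread over all other states.

All values are at most $3c_n$. Under any policy, the masters and leaves that pass have a common value $v\le\theta$. If some top of triple 1 pays, then $v\ge\theta/9$.

**The invariant.** Let $\mathcal K$ be the compact set of frequency profiles $f$ in which the frequencies of pass satisfy the following constraints:

- the masters' vector lies in $\mathcal B$;
- each leaf's frequency lies in $[\alpha_0,1-\alpha_0]$;
- the frequency at $(t,i)$ lies in $[\alpha_t,\delta_t]$.

Write these constraints as $\psi_l(f)\le0$, with each $\psi_l$ affine or quadratic. Let $F(f)$ list the probability that each action is the best response when all samples are drawn from $f$. The map $F$ is polynomial.

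**Lemma 5.5.** *If $f\in\mathcal K$ and $\psi_l(f)=0$, then $\nabla\psi_l(f)\cdot(F(f)-f)<0$.*

*Proof.* Call a lane *clear* in a sample if all its states pass. Its states then have value at most $v\le\theta$. By the choice of $G$, except with probability $\delta$, at least two triples have all their lanes clear in all samples.

Call a master or leaf *armed* if it plays some pay$(j,g)$ and at least one top of triple $g$ pays. Its value is then at least $c_n/12$. Given that it plays pay$(j,g)$, it is unarmed with probability at most $\delta_n^2=\delta$. This bound holds even if one prescribed top is forced to pass.

*The states $(t,i)$.* Call $(0,i)$ *high* if some leaf of lane $i$ is armed. Call $(t,i)$ high if it plays pay$(j)$ and $(t-1,j)$ is high. By (8) and induction, a high $(t,i)$ has value at least $\kappa^t$.

Force $s=(t,i)$ to pass, and reveal the sampled actions along the route from $(t-1,i)$. At the bottom, reveal the leaves and then the triple chosen by the first paying leaf. This shows that, in one sample, $(t-1,i)$ fails to be high with probability at most $\delta_{t-1}+\cdots+\delta_1+2\delta$.

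If $(t-1,i)$ is high, the pass price of $s$ is at least $\rho\kappa^{t-1}\ge c_t+\theta$. Moving to another lane that is clear has price at most $c_t+\rho\theta$. So pass is the best response with probability at most
$$m(\delta_{t-1}+\cdots+\delta_1+2\delta)+\delta<\delta_t.$$
For $t=1$ this inequality is $2m+1<4m$. For $t\ge2$ the left side is at most $\delta_t/3+\delta_t/4$.

On the other hand, with probability at least $\beta_{t-1}^m=2\alpha_t$, all states of lane $i$ below $s$ pass in all samples. The pass price of $s$ is then at most $\theta<c_t$. Thus the probability of responding with pass lies strictly between $\alpha_t$ and $\delta_t$.

*Masters and leaves.* Let $s$ be one of these states. Except with probability $\varepsilon_n$, the following all hold:

- some triple $g$ whose lanes do not contain $s$ is clear in all samples;
- in every sample, some top of triple 1 pays;
- in every sample, each master that pays is armed.

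Assume these conditions. Suppose that a master $j$ available to $s$ passes in all samples. With $s$ passing, the gain of pay$(j,g)$ is at least $v-\theta/20-v/2>0$ in each sample. By (3), pass is not the best response.

If $s$ is a leaf and master 1 pays in all samples, then every pay action has price at least $c_n/48>\theta$, so $s$ responds with pass. Let $y$ be the masters' vector of pass frequencies. A leaf's probability of responding with pass therefore lies in
$$[(1-y_1)^m-\varepsilon_n,\ 1-y_1^m+\varepsilon_n]\subset(\alpha_0,1-\alpha_0).$$

Now let $s$ be master $i$, and suppose that every other master pays in at least one sample. The sum (4) is at least $c_n/(96M)$ for every pay action, and at most $m\theta$ for pass. By (8), $s$ responds with pass. Its probability of responding with pass is therefore within $\varepsilon_n$ of $\Phi_i(y)$. The perturbed form of (7) finishes the proof. □

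*Proof of Theorem 4.3.* The remaining step is a standard lock-in argument for stochastic approximation [2], which we give in full.

Choose a rational profile $f^\circ$ at which all $\psi_l$ are negative. It is the frequency profile of a finite list of policies. Apply Lemma 5.1 to this list. Let $f_k$ be the frequency profile of $b_2,\ldots,b_{k+1}$ on the core, with copies identified with their originals. For arbitrarily large $k_0$, the event $f_{k_0}=f^\circ$ has positive probability.

By Lemma 5.5 and compactness, there is an $\epsilon_0>0$ such that, for every $l$, we have $\psi_l(f^\circ)<-2\epsilon_0$ and
$$\nabla\psi_l(f)\cdot(F(f)-f)\le0\quad\text{whenever }f\in\mathcal K\text{ and }\psi_l(f)\ge-2\epsilon_0. \tag{9}$$

At the iteration that produces $f_{k+1}$, the probability that some player draws its entry from $b_1$ is $O(1/k)$. Conditional on no such draw, all timers pass and the core samples come from $f_k$. Hence
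$$\psi_l(f_{k+1})-\psi_l(f_k)=\frac{\nabla\psi_l(f_k)\cdot(F(f_k)-f_k)}{k+1}+\frac{Z_{l,k}}{k+1}+O(k^{-2}),$$
where the $Z_{l,k}$ are bounded martingale differences.

Take $k_0$ large and condition on $f_{k_0}=f^\circ$. Each later step changes each $\psi_l$ by less than $\epsilon_0$. Since $\sum k^{-2}<\infty$, Doob's maximal inequality gives the following with probability at least $1/2$: for every $l$, all partial sums from $k_0$ of the last two terms have absolute value at most $\epsilon_0/2$.

On this event, suppose that $f_k$ first leaves $\mathcal K$ by violating constraint $l$. Just after the last earlier time at which $\psi_l<-2\epsilon_0$, we have $\psi_l<-\epsilon_0$. From then until the exit, the first term is nonpositive by (9), and the other terms add at most $\epsilon_0$. So $\psi_l<0$ at the exit, a contradiction. With positive probability, all limit points therefore lie in $\mathcal K$, with all timers passing.

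At every point of $\mathcal K$, each master pays with probability at least $\nu$. The expected cost is thus at least $\nu\theta/40$, whereas $J^*=0$. Moreover, each master is armed with probability at least $\nu(1-\delta)$. For a master, the expectation of $hW$ is therefore at least $\nu(1-\delta)c_n/(96M)>\theta$ for every pay action, and at most $\theta$ for pass. By (1), no point of $\mathcal K$ is a Nash equilibrium. □

On the failure event, each state $(t,i)$ plays its optimal action with limiting frequency at most $\delta_n=(4m)^{-n}$, although that action is free.

## 6 Discussion and Conclusions

Every pure equilibrium of the state game is optimal, but this does not make the game easy to learn. Backward induction in [6] and the bound $\gamma/(1-\gamma)<1$ in Theorem 4.1 both give an order in which bad actions can be discarded. For $\gamma>1/2$ there need be no such order. If iterated strict dominance removed all suboptimal actions in the programs of Theorem 4.2, SFP would solve them within $LD$ iterations. So 1/2 is also the threshold for dominance solvability.

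The slowdown comes from the independence of the draws. Suppose that $m=1$, $L$ is finite, and all players use one common lag. Every sample after the first is then an earlier $b_i$, so $b_k$ results from at least $k/L$ applications of the memory-one map. The proof of Theorem 4.1(b) gives optimality within $LDK_\gamma$ iterations.

The closest earlier negative results are the cycling examples of Williams and Baird [20] for asynchronous policy iteration (see also [3]), in which the threshold 1/2 also appears. They rely on incomplete evaluation and a chosen order of updates. Here all states update together, evaluation is exact, and the draws are uniformly random. The condition $\gamma<1/2$ also occurs in the convergence theorem of Delattre and Fournier [5] for first-visit Monte Carlo control. The superpolynomial lower bounds for exact policy iteration [7, 9, 23] cannot hold at a fixed discount factor, by Ye's theorem [21], whereas Theorem 4.2 holds at every fixed $\gamma>1/2$.

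Exact Fictitious Play is known to be exponentially slow, and even doubly exponentially slow, in specially constructed identical-interest games [1, 15]. Those results concern a process that does converge, and the doubly exponential bound is for exponentially small accuracy. Our bounds concern the sampled process, at constant accuracy, in games that come from dynamic programs.

Several ingredients are borrowed. Rest points of sampled best responses are the sampling equilibria of Osborne and Rubinstein [14], which need not be Nash equilibria in general games. The attraction of the lane that looks best is the optimizer's curse of Smith and Winkler [17]. The argument for Theorem 4.1(c) follows Young's analysis of adaptive play [22].

Our negative results do not cover methods that average payoff estimates across iterations. These include the algorithm actually implemented in [6], the single-sample method of [18], and averaged or optimistic policy iteration, for which convergence results appear in [12, 13, 19]. Nor do they cover the infinite-horizon method of Sisikoglu, Epelman and Smith [16], which maintains estimates of the model and its values. The constants in our constructions are very large, and we make no claim about typical instances.

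Two questions remain open. At exactly $\gamma=1/2$, the proof of Theorem 4.1(a) gives only weak dominance, and we have not settled the effect of ties. For $\gamma<1/2$, that theorem shows that all mixed equilibria are optimal, so the original SFP with growing samples solves the dynamic program. We do not know the largest discount factor for which all mixed equilibria of the state game must be optimal.
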